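# A Fourth-Power Law for the Value of Exploration in Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated pay-per-click auctions with random bids in which the click-through rates of any number of ads follow an arbitrary prior. The rates may be correlated, may depend on features in any way, and may drift. We show that if each ad's traffic has bounded elasticity in its predicted click-through rate, then the gain from optimal exploration over greedy ranking is at most of fourth order in the prediction errors of greedy ranking itself. The bound has no further dependence on the horizon, the discount factor, the number of ads, or the complexity of the prior. We then show that the largest possible proportional gain from exploration is, up to absolute constants, $\min\{\alpha^3\kappa^2\gamma^4,\alpha\gamma^2,\gamma\}$. Here $\gamma$ is the relative uncertainty in click-through rates, $\alpha$ is the elasticity, and $\kappa$ is the spread in the value of a click.

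**Keywords:** Auctions, Explore/exploit, Greedy algorithms, Information theory, Online advertising

## 1. Introduction

An advertising platform usually shows the ad with the highest product of bid and predicted click-through rate. This greedy rule ignores the fact that each impression also supplies training data. The platform could give up some value today to improve its later predictions, and it would like to know how much the best such policy could gain.

Hummel and McAfee (2016) argued that the gain is very small, because random variation in bids already gives uncertain ads many impressions. Their performance guarantees concern one ad with a fixed click-through rate, and they deteriorate without limit as the discount factor approaches one. A real platform is patient relative to the time between auctions. It also predicts clicks with one large model, so an impression of one ad may be informative about many others, and it never finishes learning, because ads and users keep changing. Each of these features gives exploration more room to pay off. Together they put the optimal policy beyond the reach of direct calculation.

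This paper bounds the value of exploration without calculating that policy and without restricting the statistical model. Our first main result is that the gain is at most a value-weighted fourth moment of the relative prediction errors on the ads that greedy ranking shows, with a correction for large errors. Perfect knowledge of the click-through rates is typically worth a second moment. Thus when errors are small, almost none of the loss from uncertainty can be recovered by exploring. If the platform's predictions are not Bayesian, the bound acquires one more term, proportional to their excess log loss.

Our second main result identifies the worst case. Suppose click-through rates are known to within a fraction $\gamma$, traffic has elasticity at most $\alpha$, and average winning bids are at most $\kappa$ times the minimum bid. Then the largest proportional gain from exploration, over all priors and horizons, is of order

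$$\min\{\alpha^3\kappa^2\gamma^4,\ \alpha\gamma^2,\ \gamma\}.$$

When $\alpha\kappa\gamma$ is small, this is far below the worst-case value of perfect information. When $\alpha\kappa\gamma\geq1$, the two are of the same order. We also show that differences in bids between statistically independent advertisers do not count towards $\kappa$, and we give a version of the guarantee that does not require a correct prior.

The closest work is that of Hummel and McAfee (2016), who build on Li et al. (2010). For one ad with a beta prior and relative standard deviation $\gamma$, their Theorem 20 gives a proportional gain of order at most $\gamma^8/(1-\delta)^2$, where $\delta$ is the discount factor and the other parameters are held fixed. That bound is smaller than ours for an impatient auctioneer, but it is not uniform in $\delta$. Earlier, Woodroofe (1979) and Sarkar (1991) proved that the myopic rule is asymptotically optimal in parametric one-armed bandits with covariates, and Goldenshluger and Zeevi (2009) studied minimax rates for that problem.

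A related literature shows that greedy algorithms have low regret when contexts are diverse (Kannan et al., 2018; Bastani et al., 2021; Kim and Oh, 2024) or the objective is regularized (Wang et al., 2026). Two papers compare greedy algorithms with the Bayes-optimal policy, as we do. Raghavan et al. (2023) match its regret up to polylogarithmic factors in smoothed linear bandits. Singhvi et al. (2026) match it to first order in a high-dimensional linear model with an isotropic Gaussian prior. Our randomness comes from bids and theirs from features, so the results are not nested. However, we need neither linearity nor stationarity, and we determine the worst-case order of the difference between the two policies.

Our proofs draw on several known ideas. Charging losses to information is the method of Russo and Van Roy (2016), extended to changing environments by Min and Russo (2023). Offsetting a period's loss by a multiple of its estimation error appears in Foster and Rakhlin (2020). Barron and Cover (1988) bound the value of side information by mutual information, and our Lemma 1 resembles Maurer's (1993) bound on secret keys. The new step is to run the two policies on the same auctions and charge only for the information in the auctions where they disagree. Our lower bound uses a prior built from a wiretap code (Wyner, 1975).

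## 2. The Model

In each period $t=1,2,\ldots$ there is an auction for one slot. There are $n$ candidate ads with unknown click-through rates $\theta_{t,a}\in(0,1)$, $a=1,\ldots,n$. The period begins with a public signal $X_t$, which may describe the query, the user, and the candidates. The array $\theta=(\theta_{t,a})$ and the signals have an arbitrary joint distribution, which we call the prior. The label $a$ need not refer to the same ad in different periods, so entry and exit are allowed.

Next the bids $\xi_t=(y_t,b_{t,1},\ldots,b_{t,n})$ are drawn. Here $y_t\geq0$ is the value of the best option of known value, labeled $0$. The bid per click $b_{t,a}$ is either at least a minimum bid $\beta>0$, or is zero, in which case ad $a$ cannot be shown. Given $\theta$, all signals, and past bids, the distribution of $\xi_t$ depends only on the signals so far and the past bids. Bids equal values, so the options are worth $x_{t,0}=y_t$ and $x_{t,a}=b_{t,a}\theta_{t,a}$.

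The auctioneer then chooses an option. If it shows ad $a\geq1$, it observes a click indicator $C_{t,a}$. Let $\omega$ denote $\theta$ together with all signals and bids. Given $\omega$, the variables $C_{t,a}$ are independent Bernoulli variables with means $\theta_{t,a}$.

The payoff $W(\pi)$ of a policy is the expected sum of the values of its choices, weighted by $w_1\geq w_2\geq\cdots\geq0$. This covers both discounting and finite horizons. We assume $\sum_tw_tE[y_t+\sum_ab_{t,a}]<\infty$ and write $W^*=\sup_\pi W(\pi)$.

A *greedy policy* forms predictions $m_{t,a}\in(0,1)$ from its information $\mathcal G_t$, which consists of the signals through period $t$, the earlier bids, and its earlier click observations. It computes scores $s_{t,0}=y_t$ and $s_{t,a}=b_{t,a}m_{t,a}$, and chooses the option $A_t$ with the highest score, breaking ties by lowest index. We write $W^G$ for its payoff. The policy is *Bayesian* if $m_{t,a}$ equals $\bar\theta_{t,a}=E[\theta_{t,a}\mid\mathcal G_t]$. In that case $W^*-W^G$ is the *value of exploration*. We drop the subscript $t$ when the period is fixed.

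To describe the randomness of competition, let $r_a=\max_{j\neq a}s_j/s_a$ be the factor by which the score of ad $a$ must be multiplied to tie for first place, with $r_a=\infty$ if $b_a=0$. Define

$$V_a(r)=E[s_a1\{r_a\leq r\}\mid\mathcal G_t],\qquad v_a=V_a(1),\qquad p_a=P(A_t=a\mid\mathcal G_t).$$

**Assumption.** *There are constants $\alpha,\kappa\geq1$ such that, almost surely, for every period and every ad $a\geq 1$:*

*(i) $V_a(r)\leq r^\alpha v_a$ for $r\geq1$, and $V_a(r)\geq(1-\alpha(1-r))v_a$ for $r\leq1$.*

*(ii) $E[b_a1\{A_t=a\}\mid\mathcal G_t]\leq\kappa\beta p_a$.*

We maintain this assumption throughout. Part (i) says that a one percent change in an ad's prediction changes its bid-weighted traffic by at most about $\alpha$ percent. Part (ii) says that an ad's average bid when it wins is at most $\kappa$ times the minimum bid. Part (i) makes $V_a$ continuous at $1$, so ties for first place involving an eligible ad have probability zero, and

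$$v_a=E[s_a1\{A_t=a\}\mid\mathcal G_t]\leq\kappa\beta m_ap_a.\tag{1}$$

In the baseline model of Hummel and McAfee (2016), one ad with a fixed bid faces a competing bid with distribution $F$ and density $f$. The assumption then holds with $\kappa=1$ whenever $zf(z)/F(z)\leq\alpha$ for all $z>0$. With many uncertain ads, part (i) holds for every $n$ and all predictions if bids are independent and $P(b_a\geq z/r)\leq r^\alpha P(b_a\geq z)$ for all $z>0$ and $r\geq1$. Pareto bids with random eligibility are an example. Part (i) fails if two uncertain ads with fixed bids meet in every auction. In that case greedy ranking may never show the better ad.

Finally, let $\mathrm{kl}(p\|q)$ be the relative entropy between Bernoulli distributions, in natural units. We measure the *relative prediction error* by

$$\varepsilon_{t,a}=\sqrt{2\,\mathrm{kl}(\theta_{t,a}\|m_{t,a})/m_{t,a}}.$$

For small errors and small click-through rates this is approximately $|\theta-m|/m$, and it always satisfies $\varepsilon^2\leq2(\theta/m-1)^2/(1-m)$. All errors and relative entropies indexed by option $0$ are defined to be zero.

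## 3. Preliminaries

Fix a greedy policy and a deterministic rival policy, and run them on the same click-through rates, signals, bids, and click indicators. Each policy sees only the clicks on the ads it shows. Let $A'_t$ be the rival's choice. Let $\mathcal F_t$ be the pooled information of the two policies before the bids of period $t$, and let $M_{t,a}=E[\theta_{t,a}\mid\mathcal F_t]$. Given $\mathcal F_t$, the bids $\xi_t$ are independent of $\theta$ and have the same distribution as they do given $\mathcal G_t$. Define

$$I_t=E\big[1\{A'_t\neq A_t\}\,\mathrm{kl}(\theta_{t,A'_t}\|m_{t,A'_t})\big],$$

$$J_t=E\big[\mathrm{kl}(M_{t,A_t}\|m_{t,A_t})\big],\qquad \ell_t=E\big[\mathrm{kl}(\bar\theta_{t,A_t}\|m_{t,A_t})\big].$$

The quantity $I_t$ measures the information in the rival's impression when the policies disagree. The quantity $J_t$ measures how much better the pooled information predicts clicks on the greedy policy's impression. The quantity $\ell_t$ is the excess log loss of the greedy predictions over Bayesian predictions from the same data, and it is zero for the Bayesian greedy policy.

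**Lemma 1** *For every prior and every $T$, $\sum_{t\leq T}J_t\leq\sum_{t\leq T}(I_t+\ell_t)$.*

Proofs are collected in the appendix. The idea is that private information is used up as it becomes relevant. If the rival's private data predict a click that the greedy policy observes, then that click reveals part of the private data. The rival can replace what is revealed only by disagreeing again.

The next lemma bounds what the rival can gain in one auction, even if it is paid $\lambda$ for each unit of information it collects by disagreeing. We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.

**Lemma 2** *Fix a period and $\lambda\geq0$. Let $d_a=M_a/m_a-1$, $h_a^2=E[\varepsilon_a^2\mid\mathcal F_t]$, and $u_a=(d_a+\lambda h_a^2/(2\beta))_+$. Then*

$$E\big[x_{A'}-x_A+\lambda1\{A'\neq A\}\,\mathrm{kl}(\theta_{A'}\|m_{A'})\mid\mathcal F_t\big]\leq\alpha\sum_{a=1}^nv_a\big[u_a^2(1+2u_a)^{\alpha-1}+(d_a)_-^2\big].$$

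*The same holds if the rival is told $\theta$ and $\theta$ is included in $\mathcal F_t$.*

The right side is quadratic in small deviations. It also weights each ad by the value that ad receives under greedy ranking, which is why the number of ads will not appear in our bounds.

## 4. Value of Exploration for Arbitrary Priors

The terms in $d_a^2$ in Lemma 2 are comparable to $J_t$. If information is priced high enough, Lemma 1 cancels them, and what remains is the square of the payment for information. Define

$$\psi(\varepsilon)=\varepsilon^4\,(1+2\varepsilon+7\alpha\kappa\varepsilon^2)^{\alpha+1},$$

so that $\psi(\varepsilon)/\varepsilon^4\to1$ as $\varepsilon\to0$.

**Theorem 3** *For every prior, every number of ads, every nonincreasing sequence of weights, and every greedy policy satisfying the assumption,*

$$W^*-W^G\leq65\,\alpha^3\kappa^2\sum_tw_tE\big[s_{t,A_t}\psi(\varepsilon_{t,A_t})\big]+6\alpha\kappa\beta\sum_tw_t\ell_t.$$

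*For the Bayesian greedy policy, the second term is zero.*

The Bayesian greedy policy has $W^G=\sum_tw_tE[s_{t,A_t}]$. The proportional gain from exploration is therefore at most $65\alpha^3\kappa^2$ times the value-weighted average of $\psi(\varepsilon)$. This average involves only the impressions that greedy ranking serves.

To see where the fourth power comes from, suppose errors are of size $\gamma$ and the rival changes the winner in a fraction $z$ of the auctions. The cheapest auctions to change are the closest ones, so the proportional cost is of order $z^2/\alpha$. The information obtained is proportional to $z\gamma^2$. By the two lemmas, each unit of it is worth at most about $\alpha\kappa$, however long it stays relevant and however many ads it concerns. The net gain $\alpha\kappa z\gamma^2-z^2/\alpha$ is at most of order $\alpha^3\kappa^2\gamma^4$.

Theorem 3 converts any learning rate for greedy ranking into a comparison with the optimal policy. Suppose the Bayesian errors decline like $t^{-c}$, in the sense that $E[s_{t,A_t}\psi(\varepsilon_{t,A_t})]=O(t^{-4c})$. The value of exploration over $T$ undiscounted periods is then $O(T^{1-4c})$ if $c<1/4$, and is bounded uniformly in $T$ if $c>1/4$. The theorem applies equally when entry or drift keeps the errors from declining at all.

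For a platform with an imperfect predictor, the theorem also separates two sources of loss. Any shortfall beyond the fourth-order term implies that the platform could predict better from the data it already has.

## 5. Value of Exploration in the Worst Case

We now ask whether the exponents in Theorem 3 can be improved. For $0<\gamma\leq1/2$, say that an environment has *uncertainty at most $\gamma$* if there are known numbers $q_{t,a}\in(0,1/2]$ with $|\theta_{t,a}/q_{t,a}-1|\leq\gamma$ almost surely. Let $\rho(\alpha,\kappa,\gamma)$ be the supremum of $(W^*-W^G)/W^G$ over all such environments in which the Bayesian greedy policy satisfies the assumption and has $W^G>0$. The supremum ranges over priors, bid distributions, numbers of ads, and weights.

**Theorem 4** *There are absolute constants $c_1,c_2>0$ such that for all $\alpha,\kappa\geq1$ and $0<\gamma\leq1/2$,*

$$c_1\min\{\alpha^3\kappa^2\gamma^4,\alpha\gamma^2,\gamma\}\leq\rho(\alpha,\kappa,\gamma)\leq c_2\min\{\alpha^3\kappa^2\gamma^4,\alpha\gamma^2,\gamma\}.$$

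*The lower bound holds with only one uncertain ad in each auction.*

The proof shows that even perfect information is worth at most order $\min\{\alpha\gamma^2,\gamma\}$. If $\alpha\kappa\gamma\leq1$, the worst-case value of exploration is smaller than this by a factor of order $(\alpha\kappa\gamma)^2$. If $\alpha\kappa\gamma\geq1$, there are priors under which exploration achieves this order in full. Random competition alone therefore does not make exploration unimportant, and the product $\alpha\kappa\gamma$ marks the boundary.

The lower bound uses a market in which cheap clicks are informative about later, expensive clicks. The early click-through rates encode the later ones. The code is chosen so that the impressions won under greedy ranking reveal almost nothing, while slightly more impressions reveal everything. The rival then converts a constant fraction of its additional information into an advantage in the expensive auctions.

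We have not optimized any constants. Our results identify orders of magnitude, and they do not replace numerical calibration when errors are as large as twenty or thirty percent.

## 6. Ads with Independent Values

Bids per click vary greatly across advertisers, so $\kappa$ may be large for a market as a whole. The preceding construction suggests that this matters only when cheap ads are informative about expensive ones. The next result confirms this.

**Theorem 5** *Partition the pairs $(t,a)$ into groups. Suppose the arrays of click-through rates of different groups are mutually independent, and $\theta$ is independent of the signals. Suppose each group $g$ has its own minimum bid $\beta_g$, and part (ii) of the assumption holds in group $g$ with $\beta_g$ in place of $\beta$. Then the bound in Theorem 3 holds for the Bayesian greedy policy.*

No restriction is placed on the ratios of the $\beta_g$ or on the dependence within a group. If the groups are advertisers, $\kappa$ need only reflect the variation in a single advertiser's bids.

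## 7. Performance Guarantees without a Prior

So far payoffs have been averaged over a prior. We now compare policies at each fixed array of click-through rates, in the spirit of the complete class theorems of Wald (1950).

Suppose there are $T$ periods, there are no signals, and bids are independent across periods. Let $\Theta\subset(0,1)^{Tn}$ be any nonempty compact set. Suppose the assumption holds in period $t$ for every prediction vector in the convex hull of $\{\theta_t:\theta\in\Theta\}$. Write $W_\theta$ and $E_\theta$ for payoffs and expectations when the true array is $\theta$, and $G_\mu$ for the Bayesian greedy policy with prior $\mu$.

**Theorem 6** *For every policy $\pi$ there is a prior $\mu$ on $\Theta$ such that, simultaneously for all $\theta\in\Theta$,*

$$W_\theta(\pi)-W_\theta(G_\mu)\leq65\,\alpha^3\kappa^2\sum_{t\leq T}w_tE_\theta\big[s_{t,A_t}\psi(\varepsilon_{t,A_t})\big],$$

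*where the scores and errors are those of $G_\mu$. If $\Theta$ has uncertainty at most $\gamma$ and $\alpha\kappa\gamma\leq1$, then $W_\theta(\pi)\leq(1+c_3\alpha^3\kappa^2\gamma^4)W_\theta(G_\mu)$ for all $\theta\in\Theta$, where $c_3$ is an absolute constant.*

Every bandit algorithm is thus matched on every instance, up to a fourth-order term, by a single policy that ranks ads by their posterior expected values. The prior depends on the algorithm, and the proof does not provide an efficient way to find it.

## 8. Conclusion

When competition is random and predictions are reasonably accurate, exploration has little value, whatever model generates the click-through rates. The gain is of fourth order in the prediction errors for every prior and every degree of patience. Its worst-case dependence on uncertainty, elasticity, and the spread of bids is given by Theorem 4.

We have assumed a single slot, immediate feedback, and bids and click-through rates that do not respond to the auctioneer's policy. Budgets and ad fatigue violate the last of these conditions, because one disagreement between two policies then changes the auctions they later face. Whether a fourth-power law holds in those settings remains open.

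## Appendix A. Proofs of Theorems

**Proof of Lemma 1:** Let $o_t$ be the click indicator seen by the greedy policy, or a blank symbol if $A_t=0$. Let $o'_t=C_{t,A'_t}$ if $A'_t\notin\{0,A_t\}$, and let $o'_t$ be blank otherwise. Put $Z_t=(o'_1,\ldots,o'_{t-1})$, which takes finitely many values. The rival is deterministic, so by induction its history can be reconstructed from $\mathcal G_t$ and $Z_t$. Hence $\mathcal F_t=\mathcal G_t\vee\sigma(Z_t)$. Let $H$ denote Shannon entropy and $H_2$ the binary entropy function.

When $A_t\neq0$, the variable $o_t$ has mean $\bar\theta_{t,A_t}$ given $(\mathcal G_t,\xi_t)$ and mean $M_{t,A_t}$ given $(\mathcal G_t,\xi_t,Z_t)$. Thus $\bar J_t=E[\mathrm{kl}(M_{t,A_t}\|\bar\theta_{t,A_t})]$ is the mutual information between $o_t$ and $Z_t$ given $(\mathcal G_t,\xi_t)$. In particular $\bar J_t\leq\log2$. Since conditioning reduces entropy,

$$\bar J_t=H(Z_t\mid\mathcal G_t,\xi_t)-H(Z_t\mid\mathcal G_t,\xi_t,o_t)\leq H(Z_t\mid\mathcal G_t)-H(Z_t\mid\mathcal G_{t+1}).$$

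By the chain rule, $H(Z_t\mid\mathcal G_{t+1})=H(Z_{t+1}\mid\mathcal G_{t+1})-H(o'_t\mid Z_t,\mathcal G_{t+1})$. Summing over $t$, and noting that $Z_1$ is empty, gives

$$\sum_{t\leq T}\bar J_t\leq\sum_{t\leq T}H(o'_t\mid Z_t,\mathcal G_{t+1})-H(Z_{T+1}\mid\mathcal G_{T+1}).\tag{2}$$

Let $N_t=E[1\{A'_t\notin\{0,A_t\}\}H_2(\theta_{t,A'_t})]$. The variables $A_t$, $A'_t$, and $m_t$ are determined by $(Z_t,\mathcal G_{t+1})$. Conditional entropy is at most the expected log loss of any prediction, and using the prediction $m_{t,A'_t}$ gives

$$H(o'_t\mid Z_t,\mathcal G_{t+1})\leq N_t+I_t.$$

Given $\omega$, the probability of a joint record $(o_t,o'_t)_{t\leq T}$ is a product of Bernoulli likelihoods. The factors for the $o_t$ do not involve the $o'_t$, because the greedy policy never sees the latter. So given $\omega$, $\mathcal G_{T+1}$, and $Z_t$, a nonblank $o'_t$ is still Bernoulli with mean $\theta_{t,A'_t}$. It follows that

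$$H(Z_{T+1}\mid\mathcal G_{T+1})\geq H(Z_{T+1}\mid\mathcal G_{T+1},\omega)=\sum_{t\leq T}N_t.$$

Substituting both bounds into (2) gives $\sum_{t\leq T}\bar J_t\leq\sum_{t\leq T}I_t$.

Finally, $\mathrm{kl}(M\|m)-\mathrm{kl}(M\|\bar\theta)$ is affine in $M$, and $E[M_{t,A_t}\mid\mathcal G_t,\xi_t]=\bar\theta_{t,A_t}$. Hence $J_t=\bar J_t+\ell_t$, which proves the lemma. ■

**Proof of Lemma 2:** Condition on $\mathcal F_t$ and $\xi_t$. The expected value of ad $a$ is then $s_a(1+d_a)$. If the ad is eligible, the expectation of $\mathrm{kl}(\theta_a\|m_a)$ is $m_ah_a^2/2\leq s_ah_a^2/(2\beta)$.

The quantity to be bounded is zero if $A'=A$. Otherwise let $D=s_A-s_{A'}\geq0$. With $u_0=d_0=0$, its conditional expectation is at most

$$\big[s_{A'}u_{A'}-D/2\big]+\big[s_A(d_A)_--D/2\big].$$

If $A'=a\geq1$, then $r_a\geq1$ and $D=s_a(r_a-1)$. If $A=a\geq1$, then $r_a\leq1$ and $D\geq s_a(1-r_a)$. A bracket belonging to option $0$ is nonpositive. The display is therefore at most

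$$\sum_{a=1}^n\frac{s_a}{2}\left[\int_0^{2u_a}1\{1\leq r_a\leq1+z\}\,dz+\int_0^{2(d_a)_-}1\{1-z<r_a\leq1\}\,dz\right].$$

Now average over the bids. Since $V_a$ is continuous at $1$, the term for ad $a$ becomes

$$\frac12\int_0^{2u_a}\big(V_a(1+z)-v_a\big)\,dz+\frac12\int_0^{2(d_a)_-}\big(v_a-V_a(1-z)\big)\,dz.$$

By part (i) of the assumption, the first integrand is at most $v_a\alpha z(1+2u_a)^{\alpha-1}$ and the second is at most $v_a\alpha z$. Integration gives the bound. Including $\theta$ in $\mathcal F_t$ does not change the conditional distribution of the bids, so the argument also applies in that case. ■

The proof of Theorem 3 needs one elementary inequality.

**Lemma 7** *Suppose $h\geq0$ and $d^2\leq h^2(1+d_+/3)$. Let $u=(d+3\alpha\kappa h^2)_+$. Then*

$$\Gamma:=u^2(1+2u)^{\alpha-1}+d_-^2-\frac{3d^2}{1+d_+/3}\leq65\,\alpha^2\kappa^2\psi(h).$$

*Moreover, $z\mapsto\psi(\sqrt z)$ is convex on $[0,\infty)$.*

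**Proof** Put $B=3\alpha\kappa h^2$ and $K=(1+2u)^\alpha$. The hypothesis implies $d\leq h+h^2/3$, so $2u\leq2h+7\alpha\kappa h^2$. It thus suffices to show that $\Gamma\leq65\alpha^2\kappa^2h^4K(1+2u)$.

If $d\leq0$, then $u\leq B$ and $\Gamma\leq KB^2=9\alpha^2\kappa^2h^4K$. If $d>0$, then $u=d+B$ and $1+d/3\leq1+2u$, so

$$\Gamma\leq\frac{Ku^2-3d^2}{1+d/3}.$$

There are three cases.

- If $K\leq2$, the numerator is at most $2(d+B)^2-3d^2\leq6B^2=54\alpha^2\kappa^2h^4$.
- If $d\leq3B/2$, the numerator is at most $\frac{25}{4}KB^2\leq57\alpha^2\kappa^2h^4K$.
- Otherwise $2\alpha u\geq\log K>\log2$ and $u\leq5d/3$. Then $u^2\leq(2\alpha/\log2)^2u^4\leq65\alpha^2d^4\leq65\alpha^2h^4(1+d/3)^2$, so $\Gamma\leq65\alpha^2h^4K(1+d/3)$.

Each case gives the required bound.

For convexity, let $\Psi(z)=\psi(\sqrt z)$. The function $\log\Psi(e^y)=2y+(\alpha+1)\log(1+2e^{y/2}+7\alpha\kappa e^y)$ is increasing and convex in $y$. Hence $z\Psi'(z)/\Psi(z)$ is positive and nondecreasing. The same is true of $\Psi(z)/z$, and therefore of their product $\Psi'(z)$. ■

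**Proof of Theorem 3:** We may assume that the right side is finite. A randomized policy is a mixture of deterministic ones, so it suffices to consider a deterministic rival. Fix a period with $w_t>0$ and set $\lambda=6\alpha\kappa\beta$. In Lemma 2 we then have $u_a=(d_a+3\alpha\kappa h_a^2)_+$.

Since $(1-M)\log\frac{1-M}{1-m}\geq m-M$,

$$\frac{\mathrm{kl}(M_a\|m_a)}{m_a}\geq(1+d_a)\log(1+d_a)-d_a\geq\frac{d_a^2}{2(1+(d_a)_+/3)},\tag{3}$$

where the last step is the standard inequality behind Bernstein's bound. By Jensen's inequality, $h_a^2\geq2\,\mathrm{kl}(M_a\|m_a)/m_a$. Thus $(d_a,h_a)$ satisfies the hypothesis of Lemma 7. Also, (1) and (3) give

$$\lambda E[\mathrm{kl}(M_A\|m_A)\mid\mathcal F_t]=\lambda\sum_ap_a\,\mathrm{kl}(M_a\|m_a)\geq\alpha\sum_av_a\frac{3d_a^2}{1+(d_a)_+/3}.$$

Combine this with Lemmas 2 and 7 and take expectations. With $g_t=E[x_{t,A'_t}-x_{t,A_t}]$, we obtain

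$$g_t+\lambda I_t\leq\lambda J_t+65\alpha^3\kappa^2E\sum_av_a\psi(h_a).$$

By the convexity in Lemma 7, $\psi(h_a)\leq E[\psi(\varepsilon_a)\mid\mathcal F_t]$. The bids are independent of $\theta$ given $\mathcal F_t$, so (1) implies $\sum_av_aE[\psi(\varepsilon_a)\mid\mathcal F_t]=E[s_A\psi(\varepsilon_A)\mid\mathcal F_t]$. Hence

$$g_t+\lambda I_t\leq\lambda J_t+65\alpha^3\kappa^2E[s_{t,A_t}\psi(\varepsilon_{t,A_t})].\tag{4}$$

Here $g_t$ is finite and $J_t\leq\log2+\ell_t<\infty$, so $I_t$ is finite as well. Summing (4) and applying Lemma 1 shows that, for every $T$ with $w_T>0$,

$$\sum_{t\leq T}g_t\leq\sum_{t\leq T}\Big(65\alpha^3\kappa^2E[s_{t,A_t}\psi(\varepsilon_{t,A_t})]+\lambda\ell_t\Big).$$

A finite nonincreasing sequence of weights is a nonnegative combination of indicators of initial segments, so the same inequality holds with weights $w_1,\ldots,w_T$. Letting $T\to\infty$ and taking the supremum over rivals completes the proof. ■

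For Theorem 4 we use a form of Wyner's (1975) wiretap coding theorem. The statement and its random coding proof are known (see Hayashi, 2006), and we include the proof for completeness.

Let $\mathcal C_p$ be the channel that takes an input $\chi\in\{-1,1\}$, returns a blank with probability $1-p$, and otherwise returns a Bernoulli variable with mean $(1+\gamma\chi)/2$. Let $Q_p$ be its output distribution under a uniform input. Put $c_\gamma=\mathrm{kl}(\frac{1+\gamma}{2}\|\frac12)$, and note that $\gamma^2/2\leq c_\gamma\leq\gamma^2$.

**Lemma 8** *Let $0<p<p'\leq1$ and $0<R<(p'-p)c_\gamma$. There is $\eta>0$ such that for all large $N$, with $k=\lfloor NR\rfloor$, there are a finite set $\mathcal U$ and a map $\chi:\{-1,1\}^k\times\mathcal U\to\{-1,1\}^N$ with the following properties when $(S,U)$ is uniform.*

*(a) $S$ can be recovered, with error probability at most $e^{-\eta N}$, from the output of $\chi(S,U)$ through $N$ independent uses of $\mathcal C_{p'}$.*

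*(b) The joint distribution of $S$ and the output through $\mathcal C_p$ is within total variation distance $e^{-\eta N}$ of the product of the uniform distribution and $Q_p^N$.*

**Proof** Choose $\nu>0$ with $R+pc_\gamma+4\nu\leq p'c_\gamma$. Let $|\mathcal U|=\lceil e^{N(pc_\gamma+2\nu)}\rceil$, and draw all codewords independently and uniformly. Let $\Lambda_p(\chi,o)=\mathcal C_p^N(o\mid\chi)/Q_p^N(o)$. For a uniform codeword and its own output, $\log\Lambda_p$ is a sum of $N$ independent bounded terms with mean $pc_\gamma$. For a fixed output and a uniform codeword, $\Lambda_p$ has mean one.

For (a), decode to the unique index whose codeword has $\Lambda_{p'}>e^{N(p'c_\gamma-\nu)}$, if there is one. The true codeword fails this test with exponentially small probability, by Hoeffding's inequality. By Markov's inequality, some other codeword passes with probability at most $2^k|\mathcal U|e^{-N(p'c_\gamma-\nu)}\leq2e^{-N\nu}$.

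For (b), the density of the output given $S$, relative to $Q_p^N$, is an average of $|\mathcal U|$ independent copies of $\Lambda_p$. Split each copy according to whether it exceeds $e^{N(pc_\gamma+\nu)}$. The average of the lower parts has variance at most $e^{N(pc_\gamma+\nu)}/|\mathcal U|\leq e^{-N\nu}$. After integration over the output, the upper parts contribute to the expected $L^1$ distance at most twice the probability that a codeword and its own output have $\log\Lambda_p>N(pc_\gamma+\nu)$. This is exponentially small by Hoeffding's inequality.

The sum of the decoding error and the total variation distance thus has exponentially small expectation, so some codebook satisfies both claims. ■

**Proof of Theorem 4:** The minimum in the theorem equals $\gamma$ if $\alpha\gamma>1$, equals $\alpha\gamma^2$ if $\alpha\gamma\leq1<\alpha\kappa\gamma$, and equals $\alpha^3\kappa^2\gamma^4$ if $\alpha\kappa\gamma\leq1$.

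*Upper bound.* Both $\theta_{t,a}$ and $m_{t,a}$ lie in $[(1-\gamma)q_{t,a},(1+\gamma)q_{t,a}]$. Hence $|\theta/m-1|\leq4\gamma$, $m\leq3/4$, and $\varepsilon\leq12\gamma$. Recall that $W^G=\sum_tw_tE[s_{t,A_t}]$.

Every option is worth at most $(1+4\gamma)s_{t,A_t}$, so $\rho\leq4\gamma$. If $\alpha\gamma\leq1$, Lemma 2 with $\lambda=0$ and a rival who knows $\theta$ gives $\rho\leq16\alpha\gamma^2(1+8\gamma)^\alpha\leq16e^8\alpha\gamma^2$. If $\alpha\kappa\gamma\leq1$, then $(\alpha+1)(2\varepsilon+7\alpha\kappa\varepsilon^2)$ is bounded by an absolute constant. So $\psi(\varepsilon)$ is at most an absolute constant times $\gamma^4$, and Theorem 3 gives the remaining bound.

*Reduction of the lower bound.* The function $\rho$ is nondecreasing in $\alpha$ and $\kappa$. If $\alpha\gamma>1$, replace $(\alpha,\kappa)$ by $(1/\gamma,1)$. If $\alpha\gamma\leq1<\alpha\kappa\gamma$, replace $\kappa$ by $1/(\alpha\gamma)$. Neither change alters the minimum. It therefore suffices to prove $\rho\geq2^{-29}\alpha^3\kappa^2\gamma^4$ when $\alpha\kappa\gamma\leq1$.

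*The environment.* Let $Y_1,Y_2,\ldots$ be independent, with distribution $F(z)=(z/(1+1/\alpha))^\alpha$ on $[0,1+1/\alpha]$. Since $\gamma\leq1/\alpha$, the density satisfies $\alpha/8\leq f\leq\alpha$ on $[1-\gamma,1+1/\alpha]$. Let $\Phi(z)=E\max\{z,Y_1\}$, so that $\Phi''=f$. Set

$$\tau=2^{-13}\alpha\kappa\gamma^2,\quad p=F(1+\tau/2),\quad p'=F(1+\tau),\quad R=\frac{\alpha\tau\gamma^2}{64},\quad L=\Big\lceil\frac{1}{4\gamma^2}\Big\rceil.$$

Then $\tau\leq1/\alpha$ and $(p'-p)c_\gamma\geq\alpha\tau\gamma^2/32>R$. Take the code from Lemma 8 and write $\Delta=e^{-\eta N}$. All limits below are as $N\to\infty$ with the other parameters fixed.

There is one uncertain ad, $\beta=1$, and there are no signals. The prior draws $(S,U)$ uniformly. The first phase has $N$ periods, with $b_t=1$ and $\theta_t=(1+\gamma\chi_t(S,U))/2$. The second phase has $k$ blocks of $L$ periods, with $b_t=\kappa$ and $\theta_t=(1+\gamma S_i)/2$ in block $i$. In both phases $y_t=b_tY_t/2$ and $w_t=1$. Afterwards all bids and weights are zero.

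This environment has uncertainty at most $\gamma$. It satisfies the assumption because $V(r)=b_tm_tF(2m_tr)$. We say that a policy uses threshold $z$ if it shows the ad when $Y_t<z$, so the greedy policy uses threshold $2m_t$. We compare payoffs with

$$W_0=\frac N2\Phi(1)+\frac{\kappa kL}{2}E\,\Phi(1+\gamma S_1).$$

*The greedy payoff.* Consider an observer who sees all the $Y_t$, the first-phase click indicators for which $Y_t<1+\tau/2$, and all second-phase click indicators. Let $P$ be the joint distribution of $S$ and the observer's record. Let $Q$ be the corresponding distribution when first-phase click indicators are replaced by independent fair coins. Both arise by applying the same randomization to $S$ and the first-phase channel output. By Lemma 8(b), their total variation distance is at most $\Delta$.

For $t\leq N$ and any event $\mathcal E$ determined by the observer's record before period $t$,

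$$\big|E[1_{\mathcal E}(2\theta_t-1)]\big|=\frac1p\big|E[1_{\mathcal E}1\{Y_t<1+\tau/2\}(2C_t-1)]\big|\leq\frac{2\Delta}{p},\tag{5}$$

because the second expectation is zero under $Q$.

Let $\mathcal E_t$ be the event that $t\leq N$ is the first period with $2m_t>1+\tau/2$. Until such a period, the greedy policy has seen only clicks that the observer has seen. So $\mathcal E_t$ is determined by the observer's earlier record, and it also belongs to $\mathcal G_t$. By (5),

$$\frac\tau2P(\mathcal E_t)\leq E[1_{\mathcal E_t}(2m_t-1)]=E[1_{\mathcal E_t}(2\theta_t-1)]\leq\frac{2\Delta}{p}.$$

Let $G'$ follow the greedy policy until some $\mathcal E_t$ occurs and choose option $0$ from then on. The two policies coincide except with probability $O(N\Delta)$, and the observer can implement $G'$. The realized payoff of $G'$, counting $b_tC_t$ for an impression, is a function of the observer's record and is $O(N)$. Hence $W^G$ is at most the expected payoff of $G'$ under $Q$, plus $o(1)$.

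Under $Q$, no policy of the observer earns more than $\Phi(1)/2$ in expectation in a first-phase period. In a period of block $i$, none earns more than $\frac\kappa2E\,\Phi(1+\gamma\bar S)$, where $\bar S$ is the mean of $S_i$ given the earlier click indicators in that block. These indicators have mutual information at most $(L-1)c_\gamma\leq1/4$ with $S_i$, so Pinsker's inequality gives $E\bar S^2\leq1/2$. Since $\Phi''\geq\alpha/8$ on $[1-\gamma,1+\gamma]$,

$$E\,\Phi(1+\gamma S_i)-E\,\Phi(1+\gamma\bar S)\geq\frac{\alpha\gamma^2}{16}\big(1-E\bar S^2\big)\geq\frac{\alpha\gamma^2}{32}.$$

Using $L\geq1/(4\gamma^2)$, we conclude that

$$W^G\leq W_0-\frac{k\kappa\alpha}{256}+o(1).\tag{6}$$

*An exploring policy.* Use threshold $1+\tau$ in the first phase. By (5) with $\mathcal E$ the whole space, $E[2\theta_t]=1+O(\Delta)$. The expected payoff in each such period is therefore

$$\frac12\Big(\Phi(1)-\int_1^{1+\tau}(z-1)f(z)\,dz\Big)+O(\Delta)\geq\frac{\Phi(1)}2-\frac{\alpha\tau^2}4-O(\Delta).$$

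This policy observes the output of $\mathcal C_{p'}$, so by Lemma 8(a) it can form an estimate $\hat S$ that equals $S$ with probability at least $1-\Delta$. Using threshold $1+\gamma\hat S_i$ in block $i$ gives

$$W^*\geq W_0-\frac{N\alpha\tau^2}4-o(1).\tag{7}$$

By (6), (7), and the definitions of $k$ and $\tau$,

$$W^*-W^G\geq N\Big(\frac{\alpha^2\kappa\tau\gamma^2}{2^{14}}-\frac{\alpha\tau^2}4\Big)-O(1)=2^{-28}N\alpha^3\kappa^2\gamma^4-O(1).$$

No option is worth more than $b_t$, and $L\leq1/(2\gamma^2)$. Hence $W^G\leq N+\kappa kL\leq N(1+\alpha\kappa\tau/128)\leq2N$. Letting $N\to\infty$ gives $\rho\geq2^{-29}\alpha^3\kappa^2\gamma^4$. ■

**Proof of Theorem 5:** Call the click-through rates and click indicators of a group its *data*. Given the signals and bids, the data of different groups are independent. The event that a given record is observed, by the greedy policy or by both policies, is an intersection of events that each concern one group's data. The groups therefore remain independent given $\mathcal G_t$ and given $\mathcal F_t$.

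Fix a group $g$, and let $\mathcal O$ be the data of all other groups. By the preceding paragraph, conditioning on $\mathcal O$ changes neither $m_{t,a}$ nor $M_{t,a}$ for $(t,a)\in g$. Repeat the proof of Lemma 1 with $\mathcal O$ included in $\omega$ and in every $\mathcal G_t$, and with $o_t$ and $o'_t$ blank for ads outside $g$. This gives

$$\sum_{t\leq T}J_t^g\leq\sum_{t\leq T}I_t^g,$$

where $J_t^g$ and $I_t^g$ are defined like $J_t$ and $I_t$, with the additional indicators $1\{(t,A_t)\in g\}$ and $1\{(t,A'_t)\in g\}$ respectively.

The proofs of Lemma 2 and of (4) bound each ad's contribution separately. We may thus use the price $\lambda_g=6\alpha\kappa\beta_g$ for ads in group $g$. Inequality (4) then holds with $\lambda I_t$ and $\lambda J_t$ replaced by $\sum_g\lambda_gI_t^g$ and $\sum_g\lambda_gJ_t^g$. Summing over periods as in Theorem 3 proves the result. ■

**Proof of Theorem 6:** Let $D(\mu,\theta)$ be the left side of the claimed inequality minus its right side. The set of priors on $\Theta$ is convex and weakly compact. Theorem 3 gives $\int D(\mu,\theta)\,d\mu(\theta)\leq0$ for every $\mu$.

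We check that $D$ is jointly continuous. There are finitely many histories of choices and clicks. After each one, the prediction vector of $G_\mu$ is a ratio of integrals of positive continuous functions on $\Theta$, and so is continuous in $\mu$. Ties for first place involving an eligible ad have probability zero at each such vector. By dominated convergence, the winning probabilities and the expectations $E[b_a1\{A=a\}]$ and $E[y1\{A=0\}]$ are continuous in the predictions. The terms of $D$ involving $G_\mu$ are finite sums of products of these quantities with continuous functions of $\theta$ and the predictions. The remaining term $W_\theta(\pi)$ is a polynomial in $\theta$.

We now use the inequality of Fan (1972). It states that if $\mathcal K$ is a nonempty compact convex subset of a Hausdorff topological vector space, and $\phi:\mathcal K\times\mathcal K\to\mathbb R$ is continuous in its first argument, affine in its second, and nonpositive on the diagonal, then some $\mu$ satisfies $\phi(\mu,\mu')\leq0$ for all $\mu'$. Apply it to $\phi(\mu,\mu')=\int D(\mu,\theta)\,d\mu'(\theta)$, and let $\mu'$ range over point masses. This proves the first claim.

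For the second claim, $\psi(\varepsilon)$ is at most an absolute constant times $\gamma^4$, as in the proof of Theorem 4. Also $s_{t,A_t}\leq\frac{1+\gamma}{1-\gamma}x_{t,A_t}\leq3x_{t,A_t}$. Substituting these bounds into the first claim completes the proof. ■
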